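# A Short Proof of Simultaneously Optimal Regret in U-Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A U-calibrated forecaster must have low regret under every bounded proper loss, without knowing which loss will be used. Frongillo, Luo, Mehta and Schneider proved that one forecaster for $K$ outcomes can combine $\tilde O(K^{5/4}\sqrt T)$ regret for all such losses with $O(\beta\log T+\beta\sqrt K\log K)$ regret for the $\beta$-smooth ones. Dewasurendra later obtained the optimal rates, using an integration-by-parts identity for Dirichlet distributions.

We give an elementary proof with the optimal rates. Keep each past outcome with probability $1/2$ and predict the average of those kept. The regret is at most $4\sqrt{KT}$ for every bounded proper loss, and at most $2\beta(1+\ln T)$ for every $\beta$-smooth one. The proof consists of one telescoping sum and two binomial estimates. We also give a separate short proof of the original bounds for the original algorithm.

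## 1 Introduction

A published forecast may be used by many agents whose decision problems the forecaster does not know. An agent who best-responds to the forecast is in effect scoring it with a proper loss. U-calibration (Kleinberg et al., 2023) asks for forecasts that serve each such agent nearly as well as the best constant forecast in hindsight.

In symbols, the forecaster announces a distribution $P_t\in\Delta_K$ in round $t$ and then sees an outcome $y_t\in\{e_1,\dots,e_K\}$. It aims to keep

$$
\mathrm{Reg}_\ell=\mathbb E\Big[\sum_{t=1}^T\ell(P_t,y_t)\Big]-\min_{q\in\Delta_K}\sum_{t=1}^T\ell(q,y_t)
$$

small for all proper losses $\ell$ with values in $[-1,1]$. The optimal worst-case rate is $\sqrt{KT}$ (Luo et al., 2024). Some losses are much easier. Follow-the-Leader (FTL), which predicts the average past outcome, has logarithmic regret for squared loss, although its regret for 0-1 loss can be linear. The following theorem shows that robustness and fast rates are compatible.

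**Theorem 1** (Frongillo et al., 2026a). *One efficient forecaster (Algorithm 2 below) has $\mathrm{Reg}_\ell=\tilde O(K^{5/4}\sqrt T)$ for every bounded proper loss, and $\mathrm{Reg}_\ell=O(\beta\log T+\beta\sqrt K\log K)$ for every bounded $\beta$-smooth proper loss.*

The original proof estimates the volumes and overlaps of moving ellipsoids. Dewasurendra (2026) found a shorter route, with better bounds, by sampling the forecast from a Dirichlet distribution. That route still requires calculus with nonsmooth functions on the simplex. We ask: *can both guarantees be obtained from an elementary discrete argument?*

### 1.1 Our Contributions

They can, by running FTL on a random half of the past (Algorithm 1).

**Theorem 2** (Restatement of Theorem 3). *Algorithm 1 has $\mathrm{Reg}_\ell\le4\sqrt{KT}$ for every bounded proper loss, and $\mathrm{Reg}_\ell\le2\beta(1+\ln T)$ for every bounded $\beta$-smooth proper loss.*

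These bounds imply both rates in Theorem 1, and the algorithm has no parameters. Three features keep the proof short.

- **The perturbation costs nothing.** The subsample is an unbiased copy of the data, up to a factor of two. Averaging over one coin per round makes the regret telescope, with no penalty term.
- **Smooth losses need no variance estimate.** The forecast is itself an empirical average, so the one-step bound for FTL applies to it directly.
- **Stability is one-dimensional.** A new outcome shifts a single binomial count by one. Discontinuous losses, ties and labels not yet seen need no special treatment in this estimate.

Theorem 1 was stated for a particular algorithm, so Section 5 also proves it for that algorithm, without computing any ellipsoid volume and without the factor $\log K$. Theorem 2 does not depend on that section. Neither proof relies on a result from the papers cited.

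### 1.2 Related Work

**Simultaneous U-calibration.** The simplest earlier proof we know is that of Dewasurendra (2026), whose bounds are $4\sqrt{KT}$ and $\frac52\beta(1+\ln T)$. We share its outline: telescope an averaged Bayes risk, then charge $O(1/\sqrt m)$ to the $m$-th occurrence of each label. There the telescoping rests on a count-deletion identity. Its proof uses almost-everywhere differentiability, integration by parts with boundary terms, mollification, and a limiting argument for new labels. Here that identity is replaced by equation (3), an average over one fair coin. Frongillo et al. (2026b) build on the Dirichlet identity to come within a factor $O(K\log T)$ of the minimax regret for every proper loss, bounded or not. We do not reprove that broader result.

**Following the leader on a subsample.** Algorithm 1 is not a new learning rule. It is *sampled fictitious play* with Bernoulli sampling (Li and Tewari, 2018), applied to forecasting. The reduction to the kept rounds in Lemma 4 is a form of a step in their proof of their Theorem 4.1. For games with $N$ actions, they go on to apply Littlewood–Offord theory to each pair of actions and obtain regret $O(N^2\sqrt{T\log\log T})$. This gives no bound uniform over proper losses, which can encode arbitrarily many actions. Our contribution is to work with label counts instead of action pairs, and to observe that the same rule retains the fast rates of FTL. Related perturbations were studied by Devroye et al. (2013) and van Erven et al. (2014).

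**Standard tools.** Bounding regret by the effect of shifting a perturbation goes back to Hannan (1957) and Kalai and Vempala (2005). The expression of FTL's regret as a sum of Bregman divergences, our terms $g$ below, appears for example in Huang et al. (2017). Logarithmic bounds for FTL under Lipschitz or smooth proper losses are given by Luo et al. (2024) and Dewasurendra (2026).

## 2 Setting and Preliminaries

Let $K\ge2$, and fix the outcomes $y_1,\dots,y_T$. Write $c_t=y_1+\dots+y_t$ for the vector of counts, with $c_0=0$. For nonzero $n\in\mathbb R_+^K$ let $\pi(n)=n/\|n\|_1$, and let $\pi(0)$ be the uniform distribution. Put $\bar p_t=\pi(c_t)$, so that FTL predicts $\bar p_{t-1}$ in round $t$. The norm $\|\cdot\|$ is Euclidean.

Fixing the outcomes loses nothing. Both algorithms below draw $P_t$ afresh from a law determined by $c_{t-1}$. Against an adaptive adversary, the expected loss given the past and $y_t$ is therefore a fixed function of $(c_{t-1},y_t)$. A bound for every fixed sequence then applies to the realized sequence.

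**Proper losses.** Extend a measurable loss $\ell:\Delta_K\times\{e_1,\dots,e_K\}\to[-1,1]$ linearly in its second argument, so that $\ell(q,n)=\sum_i n_i\,\ell(q,e_i)$ for $n\in\mathbb R^K$. The loss is *proper* if $\ell(p,p)\le\ell(q,p)$ for all $p,q\in\Delta_K$. Equivalently,

$$
H(n):=\ell(\pi(n),n)\le\ell(q,n)\qquad\text{for all }n\in\mathbb R_+^K,\ q\in\Delta_K. \tag{1}
$$

Let $\mathcal L$ be the class of these losses. For a count vector $n$ and an outcome $y$, define the cost of being one observation behind:

$$
\begin{aligned}
g(n,y)&=\ell(\pi(n),n+y)-\ell(\pi(n+y),n+y)\\
&=\ell(\pi(n),y)-\big[H(n+y)-H(n)\big].
\end{aligned}\tag{2}
$$

The bracket telescopes along any sequence, so the regret of FTL equals $\sum_t g(c_{t-1},y_t)$.

**Smooth proper losses.** As in Frongillo et al. (2026a), $\mathcal S_\beta$ consists of the losses in $\mathcal L$ that are differentiable in the first argument and satisfy, for all $p,q\in\Delta_K$ and all outcomes $y$,

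$$
\ell(q,y)-\ell(p,y)\le\langle\nabla_p\ell(p,y),q-p\rangle+\tfrac\beta2\|q-p\|^2 .
$$

## 3 Warm-up with binary outcomes

This section is motivation only. Suppose the labels are $0$ and $1$, and an agent guesses $1$ exactly when its forecast probability exceeds $1/2$. On the sequence $1,0,1,0,\dots$, each new outcome reverses the guess under FTL, and the agent is always wrong.

Now discard each past outcome with probability $1/2$. In round $t$, the lead of label $1$ among the kept outcomes is a translate of a $\mathrm{Bin}(t-1,1/2)$ variable. Adding $y_t$ reverses the guess for just one value of this lead, and that value has probability $O(1/\sqrt t)$. Meanwhile the forecast is an average of about $t/2$ outcomes, so adding $y_t$ typically moves it by $O(1/t)$. These two estimates sum to $O(\sqrt T)$ and $O(\log T)$.

## 4 Multiclass setting

> **Algorithm 1: Follow the leader on a random half**
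>
> For $t=1,2,\dots$:
> 1. Draw fresh independent $N_{t-1,i}\sim\mathrm{Bin}(c_{t-1,i},1/2)$ for $i=1,\dots,K$.
> 2. Predict $P_t=\pi(N_{t-1})$.
> 3. Observe $y_t$ and set $c_t=c_{t-1}+y_t$.

**Theorem 3.** *For all $K$ and $T$, Algorithm 1 has $\mathrm{Reg}_\ell\le4\sqrt{KT}$ for every $\ell\in\mathcal L$, and $\mathrm{Reg}_\ell\le2\beta(1+\ln T)$ for every $\beta>0$ and $\ell\in\mathcal S_\beta$.*

The two bounds are Propositions 5 and 6. Both start from the same inequality.

**Lemma 4.** *For every $\ell\in\mathcal L$, Algorithm 1 has $\mathrm{Reg}_\ell\le\sum_{t=1}^T\mathbb E\,g(N_{t-1},y_t)$.*

*Proof.* Only the law of each $N_t$ matters, so we may take $N_t=\sum_{s\le t}B_sy_s$ with independent fair bits $B_s$. Averaging over $B_t$ gives

$$
\mathbb E\big[H(N_{t-1}+y_t)-H(N_{t-1})\big]=2\,\mathbb E\big[H(N_t)-H(N_{t-1})\big]. \tag{3}
$$

Substitute this into (2) and sum over $t$, using $H(0)=0$:

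$$
\sum_t\mathbb E\,\ell(P_t,y_t)=\sum_t\mathbb E\,g(N_{t-1},y_t)+2\,\mathbb E H(N_T).
$$

By (1), $2\,\mathbb EH(N_T)\le2\,\mathbb E\,\ell(q,N_T)=\ell(q,c_T)$ for every $q\in\Delta_K$. ∎

**Analysis for $O(\log T)$ regret.** For a smooth loss, $g$ is inversely proportional to the sample size.

**Proposition 5.** *For $\ell\in\mathcal S_\beta$, Algorithm 1 has $\mathrm{Reg}_\ell\le2\beta(1+\ln T)$.*

*Proof.* Let $p$ lie in the relative interior of $\Delta_K$, and average the smoothness inequality over $y\sim p$. The linear term vanishes because $p$ minimizes $\ell(\cdot,p)$. Hence

$$
\ell(q,p)-\ell(p,p)\le\tfrac\beta2\|q-p\|^2,
$$

and by continuity this holds for all $p,q\in\Delta_K$.

Take $q=\pi(n)$, $p=\pi(n+y)$ and $k=\|n\|_1+1$. Then $p-q=(y-q)/k$ and $\|y-q\|^2\le2$, so

$$
g(n,y)=k\big[\ell(q,p)-\ell(p,p)\big]\le\frac{\beta}{\|n\|_1+1}. \tag{4}
$$

Since $\|N_{t-1}\|_1\sim\mathrm{Bin}(t-1,1/2)$,

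$$
\mathbb E\,g(N_{t-1},y_t)\le\frac{\beta}{2^{t-1}}\sum_{j=0}^{t-1}\frac1{j+1}\binom{t-1}{j}
=\frac{\beta}{2^{t-1}\,t}\sum_{j=0}^{t-1}\binom{t}{j+1}\le\frac{2\beta}t .
$$

Sum over $t$ and apply Lemma 4. ∎

**Analysis for $O(\sqrt T)$ regret.** For a general loss, we use the fact that a binomial law changes little when shifted by one.

**Proposition 6.** *For $\ell\in\mathcal L$, Algorithm 1 has $\mathrm{Reg}_\ell\le4\sum_i\sqrt{c_{T,i}}\le4\sqrt{KT}$.*

*Proof.* By (1), $\ell(\pi(n),n)\le\ell(\pi(n+y),n)$. The first line of (2) therefore gives

$$
g(n,y)\le\ell(\pi(n),y)-\ell(\pi(n+y),y).
$$

Let $y_t=e_i$ and $m=c_{t-1,i}$. Condition on all coordinates of $N_{t-1}$ except $X=N_{t-1,i}\sim\mathrm{Bin}(m,1/2)$. At $(n,y)=(N_{t-1},y_t)$, the right side above has the form $f(X)-f(X+1)$ with $|f|\le1$. The probabilities $b_k=\Pr[X=k]$ increase and then decrease, so

$$
\mathbb E\big[f(X)-f(X+1)\big]=\sum_{k=0}^{m+1}f(k)(b_k-b_{k-1})\le2\max_kb_k\le\frac2{\sqrt{m+1}} .
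$$

The last step is the usual central binomial estimate: with $j=\lceil m/2\rceil$, we have $\max_kb_k^2=\prod_{r=1}^j\big(\frac{2r-1}{2r}\big)^2\le\prod_{r=1}^j\frac{2r-1}{2r+1}=\frac1{2j+1}$.

Over the rounds with outcome $e_i$, the number $m+1$ runs through $1,\dots,c_{T,i}$. These rounds thus contribute at most $4\sqrt{c_{T,i}}$ to the sum in Lemma 4. Finally, $\sum_i\sqrt{c_{T,i}}\le\sqrt{KT}$ by Cauchy–Schwarz. ∎

This completes the proof of Theorem 3.

## 5 Analysis of self-concordant noise

We now prove Theorem 1 for the algorithm it was stated for. Write $\odot$ for the coordinatewise product and $\mathbf 1$ for the all-ones vector. For $0<\sigma\le1$ and $p\in\Delta_K$, let

$$
D(p)=\{s\in\mathbb R^K:\ \langle s,p\rangle=0,\ \|s\|\le\sigma\}.
$$

This is a ball of dimension $K-1$, even when $p$ has zero coordinates.

> **Algorithm 2: Self-concordant noise** (Algorithm 1 of Frongillo et al., 2026a)
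>
> In round $t$, draw a fresh $S_{t-1}$ uniformly from $D(\bar p_{t-1})$ and predict $P_t=\bar p_{t-1}\odot(\mathbf 1+S_{t-1})$.

**Theorem 7.** *For $0<\sigma\le1$, Algorithm 2 satisfies*

$$
\begin{aligned}
\mathrm{Reg}_\ell&\le9K^2(1+\ln T)/\sigma+6\sigma T&&\text{for }\ell\in\mathcal L,\\
\mathrm{Reg}_\ell&\le\beta(1+\ln T)+\beta\sigma^2T/K&&\text{for }\ell\in\mathcal S_\beta.
\end{aligned}
$$

The original choice $\sigma=K^{3/4}/\sqrt T$ gives the bounds $15K^{5/4}\sqrt T(1+\ln T)$ and $\beta(1+\ln T+\sqrt K)$, which proves Theorem 1. The condition $\sigma\le1$ is the one used in the original paper to keep forecasts in the simplex. If $T<K^{3/2}$, take $\sigma=1$. Both of these bounds then still hold, the first because regret never exceeds $2T$.

*Proof of the smooth bound.* By (4), FTL has regret at most $\beta(1+\ln T)$. By symmetry, $S_{t-1}$ has mean zero, and its covariance is a multiple of an orthogonal projection of rank $K-1$. The trace is at most $\sigma^2$, so $\mathbb E S_{t-1,i}^2\le\sigma^2/(K-1)\le2\sigma^2/K$. Smoothness now gives

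$$
\mathbb E\,\ell(P_t,y_t)-\ell(\bar p_{t-1},y_t)\le\frac\beta2\sum_i\bar p_{t-1,i}^2\,\mathbb E S_{t-1,i}^2\le\frac{\beta\sigma^2}K .
$$

Sum over $t$. ∎

The general bound is the sum of the next two lemmas. The decomposition, the use of a thin shell, and the coupling by rotations all come from Frongillo et al. (2026a). What changes is that we compare the noise vectors instead of the forecasts, and control each rotation by a single distance.

**Lemma 8** (Stability). *For $\ell\in\mathcal L$, $\ \sum_{t=1}^T\mathbb E[\ell(P_t,y_t)-\ell(P_{t+1},y_t)]\le9K^2(1+\ln T)/\sigma$.*

*Proof.* Rounds in which a label first appears contribute at most $2K\le K^2$ in total. In any other round, $y_t=e_i$ with $m=c_{t-1,i}\ge1$, and the vectors $p=\bar p_{t-1}$ and $p'=\bar p_t$ have the same support. Put $r_j=p_j/p'_j$ on this support and $r_j=1$ elsewhere. Then $r_j\in[1,1+\frac1{t-1}]$ for $j\ne i$, and $1/r_i\in[1,1+\frac1m]$. So both $r$ and its coordinatewise inverse are within distance

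$$
\delta_t=\frac{\sqrt K}{t-1}+\frac1m
$$

of $\mathbf 1$.

The affine bijection $\Phi(s)=r\odot(\mathbf 1+s)-\mathbf 1$ satisfies $p'\odot(\mathbf 1+\Phi(s))=p\odot(\mathbf 1+s)$. Summing coordinates shows that it maps $p^\perp$ onto $p'^\perp$. Thus $P_t$ and $P_{t+1}$ are the images of $\Phi(S_{t-1})$ and $S_t$ under the same map. These two vectors are uniform on the subsets $\Phi(D(p))$ and $D(p')$ of $p'^\perp$.

Uniform laws on sets $A,A'$ have total variation distance $1-|A\cap A'|/\max\{|A|,|A'|\}$. Therefore

$$
\mathrm{TV}(P_t,P_{t+1})\le\max\big\{\Pr[\Phi(S_{t-1})\notin D(p')],\ \Pr[\Phi^{-1}(S_t)\notin D(p)]\big\}.
$$

For $\|s\|\le1$ we have $\|\Phi(s)-s\|=\|(r-\mathbf 1)\odot(\mathbf 1+s)\|\le2\delta_t$, and likewise for $\Phi^{-1}$. Each event thus requires a uniform point of a $(K-1)$-dimensional ball of radius $\sigma$ to have norm above $\sigma-2\delta_t$. This has probability

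$$
1-(1-2\delta_t/\sigma)_+^{K-1}\le2K\delta_t/\sigma .
$$

Since $|\ell|\le1$, the round contributes at most $4K\delta_t/\sigma$. Summing the terms $1/m$ label by label gives $\sum_t\delta_t\le(\sqrt K+K)(1+\ln T)\le2K(1+\ln T)$, and the claim follows. ∎

**Lemma 9** (Be-the-Perturbed-Leader). *For $\ell\in\mathcal L$ and $q\in\Delta_K$, $\ \sum_{t=1}^T\mathbb E[\ell(P_{t+1},y_t)-\ell(q,y_t)]\le6\sigma T$.*

*Proof.* We may couple the $S_t$ in any way that preserves their laws. Let $\theta_t$ be the angle between $\bar p_{t-1}$ and $\bar p_t$, which is at most a right angle. Obtain $S_t$ from $S_{t-1}$ by the rotation through $\theta_t$ that takes the first direction to the second and fixes everything orthogonal to both. This rotation maps $D(\bar p_{t-1})$ isometrically onto $D(\bar p_t)$.

The line spanned by $\bar p_{t-1}$ contains $c_{t-1}$, so its distance $\|c_t\|\sin\theta_t$ from $c_t$ is at most $1$. Hence

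$$
\|S_t-S_{t-1}\|\le2\sigma\sin(\theta_t/2)\le2\sigma/\|c_t\| .
$$

Let $M_t=c_t\odot(\mathbf 1+S_t)\in\mathbb R_+^K$. Then $M_0=0$ and $M_t-M_{t-1}=y_t+\xi_t$, where

$$
\xi_t=c_t\odot(S_t-S_{t-1})+y_t\odot S_{t-1}.
$$

By Cauchy–Schwarz, $\|\xi_t\|_1\le3\sigma$. Since $P_{t+1}=\pi(M_t)$ for $t\ge1$, two uses of (1) give

$$
\sum_t\ell(P_{t+1},y_t+\xi_t)\le\sum_t\big[H(M_t)-H(M_{t-1})\big]=H(M_T)\le\sum_t\ell(q,y_t+\xi_t).
$$

Removing the $\xi_t$ changes each of the two outer sums by at most $3\sigma T$. ∎

## 6 Discussion and future work

**Beyond smooth losses.** The bit $B_t$ is independent of $N_{t-1}$, so the bound in Lemma 4 equals $2\,\mathbb E\sum_tB_t\,g(N_{t-1},y_t)$. By (2), this is twice the expected regret of FTL on the kept subsequence. For every $\ell\in\mathcal L$, the regret of Algorithm 1 is therefore at most twice the worst-case regret of FTL over at most $T$ rounds. Frongillo et al. (2026a) transfer logarithmic bounds from FTL to their algorithm when the loss is smooth relative to the log-barrier. Algorithm 1 inherits these worst-case bounds without that assumption.

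**Unbounded losses.** Algorithm 1 can assign probability zero to the next outcome, so it does not handle log loss. It would be interesting to know whether a smoothed version gives an equally elementary proof of the results of Frongillo et al. (2026b) for unbounded losses.
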